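# Consistency of all EM fixed points in the density ratio model for multiple types of survival data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density ratio model (DRM) allows a right-censored sample and a length-biased right-censored sample to be analyzed together when their failure time distributions differ by an exponential tilt. The model is fitted by an EM algorithm, but its empirical log-likelihood is not concave, so the algorithm need not return the maximizer. In this paper, we determine for which scalar basis functions the starting value can matter in large samples, when the failure times lie in a compact subinterval of $(0,\infty)$. For a monotone basis function, we prove that every fixed point of the algorithm is root-$n$ consistent and that any two fixed points differ by $o_p(n^{-1/2})$. The underlying error bound is non-asymptotic and also covers iterates stopped by the usual likelihood-increment rule. Conversely, for every continuous basis function that is not monotone, we construct a correctly specified and identifiable model, with arbitrarily light censoring, in which the algorithm started from the pooled estimate reports almost no tilt, however large the true tilt is. The positive results rest on a single-crossing property of the efficient score.

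## 1 Introduction

A study that observes a population through a window of calendar time collects two types of failure time data. Subjects whose initiating event falls inside the window contribute right-censored (RC) times. If the initiating events are stationary, subjects already at risk when the window opens contribute length-biased right-censored (LBRC) times. For either sample alone, the nonparametric maximum likelihood estimator (NPMLE) is well understood (Kaplan and Meier, 1958; Vardi, 1989; Asgharian and Wolfson, 2005) and can be computed by an expectation-maximization (EM) algorithm (Efron, 1967; Qin et al., 2011). McVittie et al. (2024) studied the NPMLE for the two samples pooled under a common failure time distribution.

Recently, McVittie and Zhang (2025) allowed the two distributions to differ by a factor $\exp\{\alpha+\theta h(t)\}$, as in the density ratio model (DRM) of Anderson (1979), where the basis function $h$ is chosen by the analyst. They derived an EM algorithm and stated a consistency theorem for the maximizer of the empirical likelihood. Related likelihood methods were developed by Shen et al. (2012) and Zhu (2014), and a weighted empirical likelihood by Ren (2008). The large-sample theory in this literature concerns the maximizer of the criterion.

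In general, however, an EM algorithm can only be expected to reach a stationary point (Wu, 1983). Concavity closes this gap in two familiar cases. Without censoring, the DRM reduces to logistic regression (Qin and Zhang, 1997). For a single censored sample, the log-likelihood is concave in suitably normalized masses (Vardi, 1989; Mandel, 2007). Results on general self-consistent estimators, such as those of Gu and Zhang (1993), concern models in which the law of the data is linear in the unknown distribution. With both tilting and censoring, neither concavity nor linearity survives. General guarantees for non-concave likelihoods require a starting value near the truth (Balakrishnan et al., 2017). Global guarantees exist for special parametric models, such as a balanced mixture of two Gaussians (Xu et al., 2016), and already fail with three components (Jin et al., 2016). We know of no such result for a censored DRM.

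In this paper, we ask which basis functions make the algorithm of McVittie and Zhang (2025) reliable from every starting value. Among continuous scalar basis functions, they turn out to be exactly the monotone ones. We define the model and state the results in Section 2. In Section 3, we give a data set on which the likelihood has a saddle point and check our conditions for windowed sampling. Section 4 discusses the scope of the results. The proofs are in the Supplementary Materials.

## 2 Methodology

Suppose all failure times lie in $I=[a,\tau]$, where $0<a<\tau<\infty$, and let $h:I\to\mathbb R$ be bounded and measurable. A parameter is a pair $\psi=(\theta,F)$, where $\theta\in\mathbb R$ and the reference distribution $F$ is supported in $I$. It determines a tilted distribution $H$ and its length-biased version $G$:

$$
\mathrm dH(t)=e^{\alpha+\theta h(t)}\,\mathrm dF(t),\qquad \mathrm dG(t)=\frac{t}{\mu}\,\mathrm dH(t)=\omega(t)\,\mathrm dF(t).
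$$

Here $\alpha$ and $\mu=\int t\,\mathrm dH$ are normalizing constants, and the last equality defines $\omega(t)=te^{\alpha+\theta h(t)}/\mu$. Subscripts and primes on $\psi$ carry over to these quantities. The true parameter is $\psi_0=(\theta_0,F_0)$, and we write

$$
\|\psi-\psi'\|=|\theta-\theta'|+\sup_t|F(t)-F'(t)|.
$$

The RC sample consists of $n_{\rm RC}$ independent copies of $X=\min(T,C)$ and $\delta=1\{T<C\}$, where $T\sim F_0$ and $C\sim K_0$ are independent. The LBRC sample is independent of it and consists of $n_{\rm LBRC}$ independent copies of $X'=\min(T',A+C')$ and $\delta'=1\{T'<A+C'\}$. Here $T'\sim G_0$, the truncation time $A$ is uniform on $(0,T')$ given $T'$, and $C'\sim K_1$ is independent of $(A,T')$. The censoring distributions $K_0$ and $K_1$ on $[0,\infty]$ are unknown. With $n=n_{\rm RC}+n_{\rm LBRC}$ and $\beta=n_{\rm RC}/n$, we assume:

- **(C1)** $\beta_0\le\beta\le1-\beta_0$ for a fixed $\beta_0>0$.
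- **(C2)** $\mathbb P(C'>0)>0$.
- **(C3)** $\mathbb P(\delta=1)>0$, and the law of $h(T)$ given $\delta=1$ has at least four support points.

If $F_0$ is continuous and $h$ is strictly monotone, (C2) and (C3) say only that failures can be observed in both samples. We assume no smoothness, and follow-up of the RC sample may end long before $\tau$.

### 2.1 The EM Algorithm and Its Fixed Points

The empirical likelihood restricts $F$ to a grid $t_1<\dots<t_k$. We allow any grid in $I$ that contains all uncensored times and ends at the larger of $a$ and the largest observed time. The grid of McVittie and Zhang (2025) qualifies once censoring times below $a$ are dropped and the largest observation is included. The normalized log-likelihood $\ell_n$ is given by

$$
\begin{aligned}
n\ell_n(\psi)={}&\sum_{i=1}^{n_{\rm RC}}\big(\delta_i\log F\{X_i\}+(1-\delta_i)\log F[X_i,\tau]\big)\\
&+\sum_{i=1}^{n_{\rm LBRC}}\big(\delta_i'\log H\{X_i'\}+(1-\delta_i')\log H[X_i',\tau]-\log\mu\big).
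\end{aligned}
$$

Starting values and fixed points are always understood to have $\ell_n(\psi)>-\infty$.

Given $\psi$, let $\tilde F$ be the empirical distribution of the RC sample after each censored observation has been replaced by $F$ conditioned on $[X_i,\tau]$. Define $\tilde G$ in the same way from the LBRC sample, using $H$ conditioned on $[X_i',\tau]$. The E-step also imputes the subjects lost to truncation. With $\pi=\mu/t_k$, this produces the measure $W=\tilde G+H/\pi-G$, which satisfies $W\ge\tilde G$ and has total mass $1/\pi\le\tau/a$. The M-step maximizes

$$
Q(\psi'\mid\psi)=\beta\int\log F'\{t\}\,\mathrm d\tilde F(t)+(1-\beta)\int\log H'\{t\}\,\mathrm dW(t)
$$

over $\psi'$. This is the algorithm in Section 2.2 of McVittie and Zhang (2025). The function $Q$ is jointly concave in $\theta'$ and the logarithms of the unnormalized masses of $F'$. It satisfies the EM inequality of Dempster et al. (1977):

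$$
\ell_n(\psi')-\ell_n(\psi)\ge Q(\psi'\mid\psi)-Q(\psi\mid\psi).\tag{1}
$$

For a bounded function $b$ and $u\in\mathbb R$, consider the path $\theta^s=\theta+su$, $\mathrm dF^s\propto e^{sb}\,\mathrm dF$. At $s=0$, both $\ell_n$ and $Q(\cdot\mid\psi)$ have derivative

$$
S_n(b,u)=\beta\int b\,\mathrm d(\tilde F-F)+(1-\beta)\int(b+uh)\,\mathrm d(\tilde G-G).\tag{2}
$$

We call $\psi$ *stationary* if (2) vanishes for all $(b,u)$. Since $Q$ is concave, and is only reduced by placing mass outside the support of $F$, the stationary points are exactly the fixed points of the algorithm. They include all local maximizers, and may include saddle points and solutions with some zero masses.

### 2.2 Monotone Basis Functions

Let $\Delta_n$ be the supremum of the absolute differences between the empirical and true probabilities of the events $\{X\in J,\delta=j\}$ and $\{X'\in J,\delta'=j\}$, over all intervals $J$ and $j\in\{0,1\}$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), applied to $X+2\tau\delta$ and $X'+2\tau\delta'$, gives

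$$
\mathbb P(\Delta_n>z)\le4\exp(-\beta_0nz^2/2).\tag{3}
$$

**Theorem 2.1.** *Suppose $h$ is monotone and (C1)–(C3) hold. There are constants $\varepsilon>0$ and $L<\infty$, depending only on $I,h,\psi_0,K_0,K_1$ and $\beta_0$, such that the following hold for every data set with $\Delta_n\le\varepsilon$.*

*(i) The function $\ell_n$ attains its maximum, and every stationary point $\psi$ satisfies $\|\psi-\psi_0\|\le L\Delta_n$.*

*(ii) From any starting value, every M-step has a solution, and the iterates satisfy*

$$
\|\psi^{(m)}-\psi_0\|\le L\Big[\Delta_n+\big\{\ell_n(\psi^{(m+1)})-\ell_n(\psi^{(m)})\big\}^{1/2}\Big],\qquad m\ge1 .
$$

By (3), all fixed points are simultaneously root-$n$ consistent, with no restriction on the range of $\theta$. Part (ii) justifies the usual stopping rule: the first iterate with $m\ge1$ whose next step raises $n\ell_n$ by at most one is root-$n$ consistent. If we start from $\theta=0$ and equal masses, $\ell_n$ can rise by at most $\log(k\tau/a)$ in total, so this iterate has $m\le 1+n\log(k\tau/a)$.

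The choice among fixed points does not affect first-order asymptotics either.

**Theorem 2.2.** *Under the conditions of Theorem 2.1, the supremum of $\sqrt n\,\|\psi-\psi'\|$ over all pairs of stationary points tends to zero in outer probability. In particular, every fixed point is asymptotically equivalent to the global maximizer.*

To prove these results, we construct at every candidate $\psi$ a direction in which the expected score has the sign of $\theta_0-\theta$. It is the least favourable direction for $\theta$, computed as if $\psi$ were true and the sample sizes had a different, fictitious ratio. The expected score in this direction satisfies an exact identity, in the spirit of the one used by van der Laan (1995) for linear models. Our identity has a nonlinear term, which is the integral of a product of two functions. We show that each factor changes sign only once, and we tune the fictitious ratio so that both change sign at the same place.

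### 2.3 Non-Monotone Basis Functions

A natural starting value is $\theta=0$ together with the pooled NPMLE, that is, a maximizer of $\ell_n(0,\cdot)$. Without monotonicity, the algorithm may never move far from $\theta=0$.

**Theorem 2.3.** *Suppose $h$ is continuous and not monotone on $I$, and $n_{\rm RC}/n$ has a limit in $(0,1)$. Let $\theta_0\ne0$, $0<r<|\theta_0|$ and $0<q<1$ be given. There are a continuous $F_0$ and censoring distributions satisfying (C2) and (C3) such that $\psi_0$ is identifiable, $\mathbb P(\delta=0)=q$, and the LBRC sample is uncensored. Moreover, with the observed failure times as the grid, almost surely for all large $n$:*

*(i) $\ell_n$ has a local maximizer with $|\theta|<r$;*

*(ii) the algorithm started from $\theta=0$ and the pooled NPMLE has $|\theta^{(m)}|<r$ for every $m$.*

Thus, for a continuous scalar basis function, all fixed points are consistent under every model satisfying (C1)–(C3) if and only if the basis function is monotone.

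## 3 Examples

We first show that Theorem 2.1 does not come from hidden concavity. Take $h(t)=t$. Let the RC sample have 32 failures at time 1 and 16 observations censored at time 2.5. Let the LBRC sample have 630, 14 and 28 failures at times 2, 3 and 5. On the grid $(1,2,3,5)$, take $\theta=0$ and $F=(4,42,1,1)/48$, so that $G=(4,84,3,5)/96$. Then

$$
48(\tilde F-F)=(28,-42,7,7)=-672(\tilde G-G).
$$

This vector is orthogonal to $(1,2,3,5)$, so the point is stationary by (2). Along the path with $(b,u)=(-h,1)$, the distribution $H$ does not change, and the second derivative of $n\ell_n$ is

$$
16\operatorname{Var}_F(T\mid T\ge2.5)-48\operatorname{Var}_F(T)=16-14>0 .
$$

This fixed point is not a local maximizer, so no smooth reparametrization makes $\ell_n$ concave. In particular, the log-concavity invoked in the supplement of McVittie and Zhang (2025) does not hold in general.

Next, consider stationary sampling through a window of length $s$. Then $C$ is uniform on $(0,s)$ and $C'=s$, so (C2) holds. For strictly monotone $h$, condition (C3) holds as soon as $F_0$ has four support points below $s$. The bases $\log t$, $\sqrt t$, $t$ and $t^2$, which McVittie and Zhang (2025) fitted to hospital stays observed through a 30-day window, are all strictly monotone. Theorems 2.1 and 2.2 apply to each of them on the whole of $I$, including durations longer than the window, where the shape of $F_0$ is recovered only through the tilt.

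## 4 Discussion

In this paper, we showed that monotonicity of a continuous scalar basis function decides whether the EM algorithm for combined RC and LBRC data can be trapped in large samples. With a monotone basis and a correct model, restarts have no first-order effect on the estimate. With any other continuous scalar basis, arbitrarily light censoring can produce a false finding that the two failure time distributions nearly agree.

Theorem 2.1 is a deterministic statement about the data. It therefore also applies to bootstrap resamples, and to data from a misspecified model, whenever their discrepancy $\Delta_n$ from the model at $\psi_0$ is at most $\varepsilon$. We do not claim that the maximizer is unique in finite samples, and our constants are not intended for numerical use.

Three extensions remain open. The first is to failure times that approach zero or are unbounded, such as gamma failure times. The second is to more than two samples. The third is to vector-valued bases such as $(t,\log t)$. In that case the ratio of two tilts can cross a given level twice, and a single-crossing argument no longer suffices.

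# SUPPLEMENTARY MATERIALS

We first bound the distance between two parameters by an expected score, and then prove the three theorems.

## Theoretical Results on the Expected Score

Until the proof of Theorem 2.3, we take $h$ to be nondecreasing, changing the signs of $h$ and $\theta$ if necessary. Fix $M<\infty$. In this section, $\psi=(\theta,F)$ has $|\theta|\le M$, and $F$ has a finite support that contains $\tau$. The number $\kappa$ ranges over a fixed compact subset of $(0,\infty)$. The constants hidden in $\lesssim$ may depend on that set and on $I,h,K_1,\beta_0,M$, but in Lemmas S1–S3 they do not depend on $F$ or $K_0$. The density ratios between $F$, $H$ and $G$ are bounded above and below by such constants.

Let $\|b\|_V$ be the sum of the supremum norm and the total variation of $b$. For $c\in[0,\tau]$, define the tail mean $b_F(c)=\mathbb E_F\{b(T)\mid T\ge c\}$, and define $b_H$ likewise. Tail means of a monotone function are monotone. The Jordan decomposition therefore gives, for any finite signed measure $\sigma$,

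$$
\|b_F\|_V+\|b_H\|_V\lesssim\|b\|_V,\qquad \Big|\int b\,\mathrm d\sigma\Big|\le\|b\|_V\sup_{J\text{ interval}}|\sigma(J)|.\tag{S1}
$$

Put $\bar K_0(t)=\mathbb P(C>t)$ and $w(t)=\int_0^t\{1-K_1(c)\}\,\mathrm dc$. The function $w$ is nondecreasing and concave, and $w(t)/t\ge w(\tau)/\tau>0$ by (C2). Given $T'=t$, the variable $A+C'$ has density $K_1(c)/t$ at $c\le t$. Hence the conditional means of the values imputed by the E-step, given that the failure time is $t\in I$, are

$$
\mathcal A_0b(t)=\bar K_0(t)b(t)+\int_{[0,t]}b_F\,\mathrm dK_0,\qquad
\mathcal A_1x(t)=\frac1t\Big\{w(t)x(t)+\int_0^tK_1(c)\,x_H(c)\,\mathrm dc\Big\}.
$$

Both operators fix constants. By Fubini's theorem,

$$
\begin{aligned}
\int f\,\mathcal A_0b\,\mathrm dF&=\int\bar K_0fb\,\mathrm dF+\int_{[0,\tau]}f_F(c)\,b_F(c)\,F[c,\tau]\,\mathrm dK_0(c),\\
\int f\,\mathcal A_1x\,\mathrm dG&=\int\frac wt fx\,\mathrm dG+\frac1\mu\int_0^\tau f_H(c)\,x_H(c)\,H[c,\tau]\,K_1(c)\,\mathrm dc .
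\end{aligned}\tag{S2}
$$

Thus $\mathcal A_0$ is symmetric and positive semidefinite on $L^2(F)$, and $\mathcal A_1$ is symmetric and positive definite on $L^2(G)$. They preserve means under $F$ and $G$, respectively.

**Lemma S1.** *Let $g$ have bounded variation with $\int g\,\mathrm dF=0$, and let $u\in\mathbb R$. There are a unique bounded function $b$ and constant $\lambda$ such that $x=b+uh-\lambda$ satisfies*

$$
\kappa\mathcal A_0b+\omega\mathcal A_1x=g\ \text{ on }I,\qquad \int b\,\mathrm dF=\int x\,\mathrm dG=0.\tag{S3}
$$

*Moreover, $\|b\|_V+\|x\|_V\lesssim\|g\|_V+|u|$. In the supremum norm, $b$ and $x$ depend continuously on $\kappa$ and on $K_0$, the latter in total variation.*

*Proof.* We first invert $\mathcal L=\kappa\mathcal A_0+\omega\mathcal A_1$. The equation $\mathcal Lz=f$ reads

$$
Dz+\kappa Y_0+(\omega/t)Y_1=f,\qquad Y_0(t)=\int_{[0,t]}z_F\,\mathrm dK_0,\quad Y_1(t)=\int_0^tK_1z_H\,\mathrm dc,\tag{S4}
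$$

where $D=\kappa\bar K_0+\omega w/t\gtrsim1$. By (S2), $\mathcal L$ is positive definite on the finite-dimensional space $L^2(F)$. This determines $z$ on the support of $F$, and hence $Y_0$ and $Y_1$. Equation (S4) then determines $z$ on the rest of $I$.

For $s\in[0,\tau]$, put $N(s)^2=\mathbb E_F(z^2\mid T\ge s)$. Multiply (S4) by $z$ and integrate over $[s,\tau]$ with respect to $F$. As in (S2), the increments $Y_0(t)-Y_0(s-)$ and $Y_1(t)-Y_1(s)$ contribute integrals of squares, which we may drop. Dividing by $F[s,\tau]$ and using the Cauchy–Schwarz inequality gives

$$
N(s)\lesssim\|f\|_\infty+|Y_0(s-)|+|Y_1(s)|\lesssim\|f\|_\infty+\int_{[0,s)}N(c)\,\{\mathrm dK_0(c)+\mathrm dc\}.
$$

Gronwall's inequality yields $N\lesssim\|f\|_\infty$, so $\|Y_0\|_V+\|Y_1\|_V\lesssim\|f\|_\infty$. Since $\|1/D\|_V+\|\omega/t\|_V\lesssim1$, equation (S4) shows that $\mathcal L^{-1}$ is uniformly bounded in both $\|\cdot\|_\infty$ and $\|\cdot\|_V$.

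The first equation of (S3) is equivalent to

$$
x=\mathcal L^{-1}(g+\kappa u\mathcal A_0h)-\lambda z,\qquad\text{where now } z=\kappa\mathcal L^{-1}1 .
$$

We have $\omega\mathcal A_1z=\kappa\mathcal A_0(1-z)$. Also, $\int f\mathcal A_0f\,\mathrm dF\ge(\int f\,\mathrm dF)^2$ for every $f$, by the Cauchy–Schwarz inequality for the first form in (S2). With $\bar z=\int z\,\mathrm dF$, it follows that

$$
\int z\,\mathrm dG=\int z\mathcal A_1z\,\mathrm dG+\kappa\int(1-z)\mathcal A_0(1-z)\,\mathrm dF\gtrsim\bar z^2+(1-\bar z)^2\ge\tfrac12 .
$$

Hence exactly one $\lambda$ gives $\int x\,\mathrm dG=0$, and $|\lambda|\lesssim\|g\|_\infty+|u|$. Integrating the first equation of (S3) with respect to $F$ then gives $\int b\,\mathrm dF=0$. The norm bound and the continuity follow from the formula for $x$ and the uniform bounds on $\mathcal L^{-1}$. ∎

We say that $\xi$ is *single-crossing* if there are no $s<t$ in $I$ with $\xi(s)>0>\xi(t)$. If in addition $\int\xi\,\mathrm dG=0$, then all tail integrals $\int_{[c,\tau]}\xi\,\mathrm dG$ are nonnegative. The next lemma deals with censoring in the LBRC sample.

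**Lemma S2.** *Let $V\ge0$ and $x$ be bounded functions on $I$, and put $\xi=\mathcal A_1x$ and $\eta=x+V\xi$. If $\eta-h$ is nondecreasing, then $\xi$ is single-crossing, and there are $\lambda_1,\lambda_2\in[h(a),h(\tau)]$ such that*

$$
(t/w+V)\,|\xi|\ge\min(|h-\lambda_1|,|h-\lambda_2|)\quad\text{on }I .
$$

*Proof.* On $[0,\tau]$, define

$$
Z(c)=\int_{[c,\tau]}x\,\mathrm dH,\qquad y(t)=\int_0^t\frac{K_1(c)Z(c)}{H[c,\tau]}\,\mathrm dc .
$$

From $t\xi=wx+y$ and $x=\eta-V\xi$, we obtain

$$
\Xi:=(t/w+V)\xi=\eta+y/w,\qquad (t+wV)\,x=t\eta-Vy.\tag{S5}
$$

Since $\eta$ is nondecreasing, there is $s_0\in I$ with $\eta<0$ on $[a,s_0)$ and $\eta\ge0$ on $(s_0,\tau]$.

We claim that $\max(y,0)/w$ is nondecreasing on $(0,s_0]$. Let $(s_1,s_2)$ be a component of $\{t\in(0,s_0):y(t)>0\}$, so that $y(s_1)=0$. By (S5), $x\le0$ on $(s_1,s_2)\cap I$, so $Z$ is nondecreasing on $(s_1,s_2)$. Because $y$ becomes positive, $Z$ is positive at points arbitrarily close to $s_1$, and hence throughout $(s_1,s_2)$. The integrand defining $y$ is therefore nonnegative and nondecreasing there. Thus $s_2=s_0$, and $\max(y,0)$ is convex on $[0,s_0]$ and vanishes at zero. The claim follows because $\max(y,0)/t$ and $t/w$ are both nonnegative and nondecreasing.

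We next claim that $\min(y,0)/w$ is nondecreasing on $[s_0,\tau]$. Let $(s_1,s_2)$ be a component of $\{t\in(s_0,\tau):y(t)<0\}$. On it, $x\ge0$ by (S5), so $Z$ is nonincreasing. Suppose $Z(c)<0$ for some $c\in(s_1,s_2)$. Then $y$ is nonincreasing on $[c,s_2]$, which forces $s_2=\tau$ and $y(\tau)<0$. But then $x\ge0$ on $[c,\tau]$, contradicting $Z(c)<0$. Hence $y$ is nondecreasing on each component, so $\min(y,0)$ is nondecreasing. Dividing this nonpositive function by the nondecreasing function $w$ proves the claim.

If $y(s_0)\ge0$, the second claim gives $y\ge0$ on $[s_0,\tau]$. If $y(s_0)<0$, the first gives $y\le0$ on $[0,s_0]$. In either case, $I$ splits into three consecutive, possibly empty, intervals

$$
J_1=\{\eta<0,\ y\le0\},\qquad J_2=I\setminus(J_1\cup J_3),\qquad J_3=\{\eta\ge0,\ y\ge0\},
$$

and $y/w$ is nondecreasing on $J_2$. So $\Xi\le\eta<0$ on $J_1$, the function $\Xi-h$ is nondecreasing on $J_2$, and $\Xi\ge\eta\ge0$ on $J_3$. This proves single crossing.

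Finally, if $f-h$ is nondecreasing on an interval, then $|h(t)-h(s)|\le|f(t)|+|f(s)|$ there. The intervals $[h(t)-|f(t)|,\,h(t)+|f(t)|]$ thus intersect pairwise and have a common point $\lambda$, which may be taken in $[h(a),h(\tau)]$. This says that $|f|\ge|h-\lambda|$. Applying this to $\eta$ on $I$ and to $\Xi$ on $J_2$ gives $\lambda_1$ and $\lambda_2$. ∎

We now add censoring in the RC sample.

**Lemma S3.** *Let $(b,x)$ solve (S3) with $g=0$ and $u=1$. Then $\xi=\mathcal A_1x$ is single-crossing, and for some $\lambda_1,\lambda_2\in[h(a),h(\tau)]$,*

$$
|\xi|\gtrsim\bar K_0\min(|h-\lambda_1|,|h-\lambda_2|)\quad\text{on }I .
$$

*Proof.* We may assume $\bar K_0(\tau)>0$. Otherwise, mix $K_0$ with a small point mass at infinity and let its weight tend to zero. Both conclusions pass to the limit, by the continuity in Lemma S1 and the compactness of $[h(a),h(\tau)]$.

We use the known inverse of the information operator under right censoring (see Robins and Rotnitzky, 1992):

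$$
\mathcal A_0^{-1}f(t)=\frac{f(t)}{\bar K_0(t)}-\int_{[0,t]}f_F\,\mathrm d\nu,\qquad \nu[0,t]=\frac1{\bar K_0(t)}-1.\tag{S6}
$$

To verify it, let $E_cf$ equal $f$ to the left of $c$ and $f_F(c)$ from $c$ onwards, and let $E_\infty f=f$. Then $E_cE_{c'}=E_{\min(c,c')}$. For signed measures $\sigma$ of total mass one on $[0,\tau]\cup\{\infty\}$, composing the operators $\int E_c\,\mathrm d\sigma(c)$ therefore multiplies the tail functions $\sigma(t,\infty]$. The operator $\mathcal A_0$ has tail function $\bar K_0$, and the operator on the right of (S6) has tail function $1/\bar K_0$.

By (S6), $\kappa^{-1}\mathcal A_0^{-1}(\omega f)=Vf-\mathcal Nf$, where

$$
V=\frac{\omega}{\kappa\bar K_0},\qquad \mathcal Nf(t)=\frac1\kappa\int_{[0,t]}\frac{\int_{[c,\tau]}f\,\mathrm dG}{F[c,\tau]}\,\mathrm d\nu(c).
$$

Equation (S3) gives $b=-V\xi+\mathcal N\xi$, that is,

$$
x+V\xi=h-\lambda+\mathcal N\xi.\tag{S7}
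$$

As $\nu$ is a nonnegative measure, $\mathcal Nf$ is nondecreasing whenever $f$ has nonnegative tail integrals. We show by iteration that $\xi$ has this property.

On $L^2(G)$, the operator $\mathcal N$ is symmetric and positive semidefinite by Fubini's theorem. So is $V-\mathcal N$, because

$$
\int f(V-\mathcal N)f\,\mathrm dG=\kappa^{-1}\int\omega f\,\mathcal A_0^{-1}(\omega f)\,\mathrm dF\ge0 .
$$

Hence $\mathcal B=\mathcal A_1^{-1}+V$ satisfies $0\preceq\mathcal N\prec\mathcal B$. Let $\Pi$ be the orthogonal projection onto the functions with $G$-mean zero. Put $\xi_0=0$, and let $\xi_{j+1}$ be the mean-zero solution of

$$
\Pi\mathcal B\xi_{j+1}=\Pi(h+\mathcal N\xi_j).
$$

On the mean-zero subspace, the matrix $(\Pi\mathcal B\Pi)^{-1}\Pi\mathcal N\Pi$ has its eigenvalues in $[0,1)$. By (S7), $\xi_j\to\xi$ on the support of $F$.

The function $x_{j+1}=\mathcal A_1^{-1}\xi_{j+1}$ satisfies $x_{j+1}+V\mathcal A_1x_{j+1}=h+\mathcal N\xi_j+\text{constant}$ on that support. Solving this equation pointwise extends $x_{j+1}$ to $I$. If $\xi_j$ has nonnegative tail integrals, Lemma S2 shows that $\xi_{j+1}$ is single-crossing, so it too has nonnegative tail integrals. By induction and passage to the limit, so does $\xi$. Lemma S2 now applies to (S7), and $t/w+V\lesssim1/\bar K_0$ completes the proof. ∎

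Let $\psi_*=(\theta_*,F_*)$ be another parameter with $|\theta_*|\le M$, where $F_*$ is any distribution on $I$. Let $S_*(b,u)$ be the expectation of the score (2) at $\psi$ when the data are generated from $\psi_*$, $K_0$ and $K_1$. For $x=b+uh-\lambda$ with any constant $\lambda$,

$$
S_*(b,u)=\beta\Big(\int\mathcal A_0b\,\mathrm dF_*-\int b\,\mathrm dF\Big)+(1-\beta)\Big(\int\mathcal A_1x\,\mathrm dG_*-\int x\,\mathrm dG\Big).
$$

Define

$$
v(F_*)=\min_{\lambda_1,\lambda_2,\lambda_3\in[h(a),h(\tau)]}\int\bar K_0\,|h-\lambda_3|\,\min(|h-\lambda_1|,|h-\lambda_2|)\,\mathrm dF_* .
$$

By (C3) and compactness, $v(F_0)>0$. By (S1), $v$ is Lipschitz in the supremum distance between distribution functions.

**Proposition S4.** *If $v(F_*)\ge v_0>0$, then, with a constant that also depends on $v_0$,*

$$
\|\psi-\psi_*\|\lesssim\sup\{|S_*(b,u)|:\|b\|_V+|u|\le1\}.
$$

*Proof.* We have $\mathrm dG_*=\phi\,\omega\,\mathrm dF_*$, where $\phi=\omega_*/\omega=\gamma_0e^{(\theta_*-\theta)h}$ for a constant $\gamma_0$. The function $\phi$ is bounded above and below by positive constants. For $\lambda_3\in[h(a),h(\tau)]$, put

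$$
\gamma=\gamma_0e^{(\theta_*-\theta)\lambda_3},\qquad \kappa=\frac{\beta}{(1-\beta)\gamma}.
$$

By (C1), $\kappa$ lies in a fixed compact subset of $(0,\infty)$. Let $(b,x)$ solve (S3) and put $\xi=\mathcal A_1x$. Then $\beta\mathcal A_0b=(1-\beta)\gamma(g-\omega\xi)$, which gives the identity

$$
\frac{S_*(b,u)}{1-\beta}=\gamma\int g\,\mathrm dF_*+\int(\phi-\gamma)\,\xi\,\omega\,\mathrm dF_* .\tag{S8}
$$

First take $g=0$ and $u=1$. The function $\xi$ depends continuously on $\lambda_3$ through $\kappa$, so the sets

$$
U_-=\{\lambda_3:\ \xi(t)<0\text{ and }h(t)>\lambda_3\text{ for some }t\},\qquad
U_+=\{\lambda_3:\ \xi(s)>0\text{ and }h(s)<\lambda_3\text{ for some }s\}
$$

are relatively open in $[h(a),h(\tau)]$. They are disjoint by Lemma S3, because $h(s)<h(t)$ implies $s<t$. Neither is the whole interval, since $h(\tau)\notin U_-$ and $h(a)\notin U_+$. By connectedness, some $\lambda_3$ belongs to neither set.

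For this choice, $(h-\lambda_3)\xi\ge0$ on $I$, so the last integrand in (S8) does not change sign. The mean value theorem gives $|\phi-\gamma|\gtrsim|\theta-\theta_*|\,|h-\lambda_3|$. Together with Lemma S3, this yields

$$
|S_*(b,1)|\gtrsim v_0\,|\theta-\theta_*| .
$$

Next take $u=0$ and $g=1_{[a,t]}-F(t)$. Since $|\phi-\gamma|\lesssim|\theta-\theta_*|$ and $|\xi|\lesssim1$, identity (S8) gives

$$
|F_*(t)-F(t)|\lesssim|S_*(b,0)|+|\theta-\theta_*| .
$$

In both cases $\|b\|_V\lesssim1$ by Lemma S1, and the result follows. ∎

## Proof of Theorem 2.1

From here on, constants may also depend on $\psi_0$ and $K_0$.

We first bound the tilt produced by an M-step. Let $\psi$ be any current value, with no restriction on $\theta$. Put $N_0=\beta$, $N_1=(1-\beta)/\pi$ and $N=N_0+N_1\le\tau/a$. For $\psi'$ with $Q(\psi'\mid\psi)$ finite, define

$$
\bar\psi=\big(0,\,(N_0F'+N_1H')/N\big),\qquad z=z_0+\theta'h,\qquad z_0=\alpha'+\log(N_1/N_0).
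$$

With respect to the distribution in $\bar\psi$, the densities of $F'$ and $H'$ are $(N/N_0)/(1+e^z)$ and $(N/N_1)/(1+e^{-z})$. Writing $z^\pm$ for the positive and negative parts of $z$, we obtain

$$
Q(\psi'\mid\psi)-Q(\bar\psi\mid\psi)\le N\log2-\beta\int z^+\,\mathrm d\tilde F-(1-\beta)\int z^-\,\mathrm dW.\tag{S9}
$$

The measures $\tilde F$ and $W$ dominate the empirical measures of the uncensored RC and LBRC times. These have expectations $\bar K_0\,\mathrm dF_0$ and $(w/t)\omega_0\,\mathrm dF_0$, and the second dominates a constant multiple of the first. Put $R=|z_0|+|\theta'|$. By (C3), $\int|z|\bar K_0\,\mathrm dF_0$ is at least a constant multiple of $R$. By (S1), the right side of (S9) is therefore at most $\tau/a-(L_1-L_2\Delta_n)R$, for positive constants $L_1,L_2$ that do not depend on $\psi$ or $\psi'$.

Take $\varepsilon=L_1/(2L_2)$ and $M=\max\{|\theta_0|,\,2\tau/(aL_1)\}$. If $\Delta_n\le\varepsilon$, every $\psi'$ with $|\theta'|>M$ is strictly worse than the corresponding $\bar\psi$. By compactness and upper semicontinuity, the M-step has a solution, and every solution has $|\theta'|\le M$. In particular, every stationary point has $|\theta|\le M$. By (1), the supremum of $\ell_n$ equals its supremum over $|\theta|\le M$, and so is attained.

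Now put $\rho(\psi)=\sup\{|S_n(b,u)|:\|b\|_\infty+|u|\le1\}$. Suppose $|\theta|\le M$ and $F$ has a finite support containing $\tau$, and take $\psi_*=\psi_0$. The RC part of (2) is an average of $\delta b(X)+(1-\delta)b_F(X)$ minus a constant, and the LBRC part has the same form. Thus (S1) gives $|S_n(b,u)-S_*(b,u)|\lesssim\Delta_n$ whenever $\|b\|_V+|u|\le1$. By Proposition S4,

$$
\|\psi-\psi_0\|\lesssim\rho(\psi)+\Delta_n.\tag{S10}
$$

If $F\{\tau\}=0$, mix $F$ with a small point mass at $\tau$ and let its weight tend to zero. Since $\ell_n(\psi)$ is finite, all four measures in (2) converge in total variation, so (S10) still holds. A stationary point has $\rho(\psi)=0$, which proves (i).

For (ii), along a path with $\|b\|_\infty+|u|\le1$, the second derivative of $Q(\cdot\mid\psi)$ is

$$
-N_0\operatorname{Var}_{F^s}(b)-N_1\operatorname{Var}_{H^s}(b+uh),
$$

which is bounded below by a constant $-L_3$. The M-step therefore increases $Q$ by at least $\rho(\psi)^2/(2L_3)$. By (1),

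$$
\rho(\psi^{(m)})^2\le2L_3\{\ell_n(\psi^{(m+1)})-\ell_n(\psi^{(m)})\}.
$$

Since $|\theta^{(m)}|\le M$ for $m\ge1$, inequality (S10) proves (ii). ∎

## Proof of Theorem 2.2

Put $e_n=\Delta_n+1/n=O_p(n^{-1/2})$. With probability tending to one, Theorem 2.1 applies and every stationary point $\psi_*$ has $v(F_*)\ge v(F_0)/2$. Let $\psi$ and $\psi_*$ be stationary. Mix $F$ with a point mass at $\tau$ so small that $\psi$ moves by at most $1/n$ and $\rho(\psi)\le1/n$. By Proposition S4, it suffices to show that $S_*(b,u)-S_n(b,u)=o_p(n^{-1/2})$, uniformly in $\psi$, $\psi_*$ and $\|b\|_V+|u|\le1$.

With $x=b+uh$, define $f_0=b_F-b_{F_*}$ and $f_1=x_H-x_{H_*}$ on $[0,t_k]$, and set both to zero elsewhere. The scores of a single observation at $\psi$ and $\psi_*$ differ by a constant plus $(1-\delta)f_0(X)$ in the RC sample. In the LBRC sample they differ by a constant plus $(1-\delta')f_1(X')$. The score at $\psi_*$ has mean zero under the law $P_*$ generated by $\psi_*$, and it sums to zero over the data. Writing $P_n$ for the empirical law of the relevant sample, we get

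$$
S_*(b,u)-S_n(b,u)=\beta(P_*-P_n)\{(1-\delta)f_0(X)\}+(1-\beta)(P_*-P_n)\{(1-\delta')f_1(X')\}.\tag{S11}
$$

By (S1), $\|f_j\|_V\lesssim1$. Almost surely $F_0[t_k,\tau]>0$, and for $c\le t_k$,

$$
F_0[c,\tau]\,\{b_F(c)-b_{F_0}(c)\}=\int_{[c,\tau]}\{b-b_F(c)\}\,\mathrm d(F-F_0)=O(e_n).
$$

The same bound holds for $F_*$. It also holds for the tilted distributions, because (S1) shows that $H$ and $H_*$ are within $O(e_n)$ of $H_0$. Hence

$$
|f_j(c)|\lesssim\min\{1,\,e_n/F_0[c,\tau]\}\,1\{F_0[c,\tau]>0\}.
$$

By dominated convergence, $\int_{[0,\tau]}|f_j(c)|\{\mathrm dK_0(c)+\mathrm dc\}\to0$ in probability, uniformly in the same sense.

Split $P_*-P_n$ in (S11) at the true law $P_0$. Under $P_*$, the censored times have sub-distributions $F_*[c,\tau]\,\mathrm dK_0(c)$ and $\mu_*^{-1}H_*[c,\tau]K_1(c)\,\mathrm dc$. Their densities are within $O(e_n)$ of the true ones, so $P_*-P_0$ contributes $e_n\,o_p(1)$. For $P_0-P_n$, we use the fact that a class of functions bounded in $\|\cdot\|_V$ is Donsker (van der Vaart, 1998, Example 19.11). The functions in (S11) have $L^2(P_0)$ norms tending uniformly to zero. By asymptotic equicontinuity, this part is also $o_p(n^{-1/2})$. ∎

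## Proof of Theorem 2.3

Since $h$ is not monotone, there are three points at which the middle value is strictly above, or strictly below, both outer values. Changing the signs of $h$ and $\theta_0$ if necessary, we assume it is above. Call the middle and right points $s_2$ and $s_3$. Choose a level strictly between $h(s_2)$ and the larger outer value, and let $s_1$ be the last point before $s_2$ at which $h$ takes this level. Subtract the level from $h$, which does not change the model, and write $h_j=h(s_j)$. Then

$$
s_1<s_2<s_3,\qquad h_3<h_1=0<h_2,
$$

and $h$ is not constant on any neighbourhood of $s_1$.

The numbers $e^{\theta_0h_2}-1$ and $e^{\theta_0h_3}-1$ have opposite signs. Hence there is a positive probability vector $p^0$ with $p_1^0=1-q$ and $\sum_jp_j^0e^{\theta_0h_j}=1$. For small $\zeta>0$, let $F_0$ spread mass $p^0_j$ uniformly over $I_j=I\cap[s_j-\zeta,s_j+\zeta]$. Take $C=(s_1+s_2)/2$ and $C'=\infty$. Then (C2) and (C3) hold, and $\mathbb P(\delta=0)=q$. The law of the data determines $G_0$ and the restriction of $F_0$ to $I_1$. Their ratio is proportional to $te^{\theta_0h(t)}$, which determines $\theta_0$ and then all of $F_0$. So $\psi_0$ is identifiable.

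Consider first the limiting three-point problem. Let $\beta$ now denote the limit of $n_{\rm RC}/n$. For a probability vector $p$, let $g(\theta,p)$ be the probability vector proportional to $(s_je^{\theta h_j}p_j)_j$. Put $g^0=g(\theta_0,p^0)$ and

$$
\Lambda(\theta,p)=\beta\{(1-q)\log p_1+q\log(1-p_1)\}+(1-\beta)\sum_{j=1}^3g_j^0\log g_j(\theta,p).
$$

This function is maximal exactly when $p_1=p_1^0$ and $g(\theta,p)=g^0$. The second condition says that $p_j\propto p_j^0e^{(\theta_0-\theta)h_j}$, and the first then becomes $\sum_jp_j^0e^{(\theta_0-\theta)h_j}=1$. The left side is strictly convex in $\theta$, so the only solutions are $\theta=0$ and $\theta=\theta_0$. By compactness of the simplex,

$$
\max_p\Lambda(\pm r,p)<\max_p\Lambda(0,p).\tag{S12}
$$

Now let $F$ be supported on the sample grid, which lies in $I_1\cup I_2\cup I_3$, and put $p_j=F(I_j)$. An LBRC observation $X'\in I_j$ contributes $\log G\{X'\}-\log X'$ to the log-likelihood. As $\zeta\to0$, uniformly in $F$ and $|\theta|\le r$,

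$$
\log G\{X'\}=\log g_j(\theta,p)+\log(F\{X'\}/p_j)+o(1).
$$

Up to this uniform error, $\ell_n$ is therefore a sum of two terms. The first is $\Lambda$ with its five coefficients replaced by the observed cell frequencies. The second depends on the parameter only through the conditional distributions of $F$ within the $I_j$, which vary independently of $(\theta,p)$.

For fixed $\theta$, the maximum of the first term over $p$ is a finite convex function of the frequencies, and so is continuous where they are positive. The frequencies converge almost surely, and their limits tend to the coefficients of $\Lambda$ as $\zeta\to0$. By (S12), we may fix $\zeta$ so small that, almost surely for all large $n$,

$$
\max_F\ell_n(\pm r,F)<\max_F\ell_n(0,F).\tag{S13}
$$

The maximum of $\ell_n$ over $|\theta|\le r$ is then attained with $|\theta|<r$, which proves (i).

For (ii), suppose $|\theta^{(m)}|<r$ and $\ell_n(\psi^{(m)})\ge\max_F\ell_n(0,F)$, as is the case for $m=0$. Consider the set

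$$
\{\psi':Q(\psi'\mid\psi^{(m)})\ge Q(\psi^{(m)}\mid\psi^{(m)})\}.
$$

Its members have positive masses, because every grid point is a failure time. It contains $\psi^{(m)}$ and is connected, because $Q$ is concave in $\theta'$ and the logarithms of the unnormalized masses. By (1) and (S13), it contains no point with $\theta'=\pm r$. It therefore lies in $\{|\theta'|<r\}$ and is compact. So the M-step has a solution, and every solution satisfies the induction hypothesis. ∎
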